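\documentclass[twocolumn,english,conference]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[all]{xy}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\DeclareMathOperator{\im}{im}
\DeclareMathOperator{\Hom}{Hom}
\DeclareMathOperator{\cl}{cl}

\begin{document}

\title{Shannon Lattices:\\ the Semimodular Case and Undecidability}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A finite lattice is a Shannon lattice if every polymatroid function on it
is a limit of entropy functions. Harremo\"es identified two families of
such lattices, the planar modular lattices and the distributive lattices
of order dimension at most 3. We prove that a finite upper semimodular
lattice is a Shannon lattice if and only if no element has four covers
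with six distinct pairwise joins. In particular, every finite modular
lattice of order dimension at most 3 is a Shannon lattice. The same method
shows that every finite planar lattice is a Shannon lattice, and that the
smallest non-Shannon lattice is unique and has 11 elements. For general
finite lattices we prove that the Shannon property is undecidable, even
among lattices of length at most 4.
\end{abstract}

\section{Introduction}

Entropy is non-negative, increasing and submodular, and the linear
consequences of these facts are called Shannon inequalities. Zhang and
Yeung \cite{ZY98} found a valid inequality that is not among them:
\begin{multline}
2I(C;D)\leq I(A;B)+I(A;C,D)\\
+3I(C;D\mid A)+I(C;D\mid B).\label{eq:ZY}
\end{multline}
If the variables are tied together by functional dependencies, such
additional inequalities may become redundant. The closed sets of variables
then form a finite lattice, and Harremo\"es \cite{H15} calls it a Shannon
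lattice when the Shannon inequalities describe the closure of its entropy
region.

The main results of \cite{H15} state that a distributive lattice is a
Shannon lattice exactly when its order dimension is at most 3, and that
planar modular lattices are Shannon lattices. That paper also checks all
lattices with at most 7 elements by computer, exhibits the non-Shannon
lattice with 11 elements in Figure \ref{fig:matus}, and asks whether there
is a smaller one. The later paper \cite{H18} treats planar modular
lattices by gluing, and conjectures that a single forbidden
sub-semilattice characterizes the Shannon lattices.

Some related cases have been studied under other names. For products of
three chains the problem is essentially the realizability of
three-dimensional permutation arrays by flags, which is known
\cite{SSV97,EL00}; see the account in \cite{BV}. J\'onsson and Nation
\cite{JN87} represented 2-distributive modular lattices of finite length
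by subspaces, which concerns one polymatroid function, the height.
Recently a polymatroid function violating (\ref{eq:ZY}) was found on the
lattice of subspaces of $\mathbb{F}_q^3$ \cite{qpoly}. The corresponding
tightness question for Markov random fields is studied in \cite{MRF}.

In this paper we determine all semimodular Shannon lattices (Theorem
\ref{thm:semi}). The semimodular lattices include the distributive
lattices, the modular lattices, and the lattices of flats of matroids. The
proof rests on a sufficient condition that applies to arbitrary finite
lattices (Theorem \ref{thm:peel}). This condition also removes modularity
from the theorem on planar lattices, and it determines the smallest
non-Shannon lattice.

We then show that no effective characterization can cover all finite
lattices, because the Shannon property is undecidable (Theorem
\ref{thm:undec}). Hence the conjecture of \cite{H18} cannot be repaired by
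any finite list of forbidden lattices. Undecidability is already known for
the validity of a given information inequality \cite{Li23,bag} and for the
representability of a given rank function \cite{KY,Yashfe}. Our question
concerns all polymatroid functions on a lattice at once, so the reduction
has to control all of them. We encode groups in rank functions following
K\"uhne and Yashfe \cite{KY,Yashfe}. The new step is the lattice of
Proposition \ref{prop:red}.

\begin{figure}[tb]
\[
\xymatrix@R=14pt@C=12pt{
 & & 1\\
ac\ar@{-}[urr] & ad\ar@{-}[ur] & cd\ar@{-}[u] & bc\ar@{-}[ul]
 & bd\ar@{-}[ull]\\
a\ar@{-}[u]\ar@{-}[ur] & c\ar@{-}[ul]\ar@{-}[ur]\ar@{-}[urr] &
 & d\ar@{-}[ull]\ar@{-}[ul]\ar@{-}[ur] & b\ar@{-}[ul]\ar@{-}[u]\\
 & & 0\ar@{-}[ull]\ar@{-}[ul]\ar@{-}[ur]\ar@{-}[urr]}
\]
\caption{The Mat\'u\v{s} lattice.\label{fig:matus}}
\end{figure}

\section{Entropy on lattices}

All lattices are finite. We write $\vee$ and $\wedge$ for join and meet,
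and $0$ and $1$ for the smallest and the largest element. A \emph{cover}
of $x$ is a minimal element strictly above $x$.

A \emph{polymatroid function} on a lattice $L$ is a non-negative
increasing function $h$ with $h(x)+h(y)\geq h(x\vee y)+h(x\wedge y)$. Its
\emph{corank} $g(x)=h(1)-h(x)$ is decreasing and satisfies
\begin{equation}
g(x)+g(y)-g(x\vee y)\leq g(x\wedge y).\label{eq:super}
\end{equation}

\begin{defn}
A function $h$ on $L$ is \emph{entropic} if there are random variables
$X_x$ with finite ranges such that $H(X_x)=h(x)$, and such that
$X_{x\vee y}$ and $(X_x,X_y)$ determine each other. A limit of entropic
functions is \emph{almost entropic}. We call $L$ a \emph{Shannon lattice}
if all its polymatroid functions are almost entropic.
\end{defn}

We say that $h$ is \emph{linear} over a field $K$ if a finite-dimensional
vector space $U$ over $K$ has subspaces $W_x$ of codimension $h(x)$ with
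\begin{equation}
W_y\cap W_z=W_{y\vee z}\label{eq:cap}
\end{equation}
for all $y,z\in L$. The next lemma is standard.

\begin{lem}\label{lem:linear}
If every integer-valued polymatroid function on $L$ has a positive
multiple that is linear over a finite field, then $L$ is a Shannon
lattice.
\end{lem}
\begin{IEEEproof}
Let $h$ be linear over a finite field $K$, and let $u$ be uniform on $U$.
The cosets $X_x=u+W_x$ show that $h\log|K|$ is entropic. The multiple of
an entropic function by $t>0$ is almost entropic \cite{ZY97}: take $k$
independent copies, erase all variables simultaneously with probability
$1-t/k$, and let $k\to\infty$. Finally, the polymatroid functions form a
rational polyhedral cone, so the rational ones are dense in it.
\end{IEEEproof}

Equation (\ref{eq:cap}) can be verified locally.

\begin{lem}\label{lem:local}
Let $W_y$, $y\geq x$, be subspaces that decrease as $y$ increases. Assume
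that (\ref{eq:cap}) holds when $y$ and $z$ are covers of $x$, and when
$y,z\geq u$ for some cover $u$ of $x$. Then it holds for all $y,z\geq x$.
\end{lem}
\begin{IEEEproof}
We may assume $y,z>x$. Choose covers $u\leq y$ and $v\leq z$ of $x$ and
put $t=u\vee v$. Then $W_y\cap W_z\subseteq W_u\cap W_v=W_t$, so
\begin{align*}
W_y\cap W_z&=(W_y\cap W_t)\cap(W_z\cap W_t)\\
&=W_{y\vee t}\cap W_{z\vee t}=W_{y\vee z\vee t}.
\end{align*}
It remains to note that $t\leq y\vee z$.
\end{IEEEproof}

\section{Peelable lattices}

Let $S$ be an antichain in a lattice. We call $u\in S$ \emph{loose} in $S$
if the set $\{u\vee s\mid s\in S,\ s\neq u\}$ has at most two minimal
elements. If $|S|=3$, all members are loose.

\begin{defn}
A lattice is \emph{peelable} if every set of three or more covers of a
common element has at least three loose members.
\end{defn}

\begin{thm}\label{thm:peel}
Let $L$ be a peelable lattice in which each element has at most $r$
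covers. Then every integer-valued polymatroid function on $L$ is linear
over every field with at least $\binom{r}{2}$ elements. In particular, $L$
is a Shannon lattice.
\end{thm}

The proof is in Appendix \ref{app:peel}. For example, any lattice in which
each element has at most three covers is a Shannon lattice.

A lattice is \emph{dismantlable} if it can be reduced to one element by
repeatedly deleting an element that is neither a join nor a meet of two
other remaining elements. Planar lattices, which are the lattices of order
dimension at most 2, are dismantlable \cite{BFR72}.

\begin{cor}\label{cor:planar}
Every dismantlable lattice, and hence every planar lattice, is a Shannon
lattice.
\end{cor}
\begin{IEEEproof}
We show by induction on $|L|$ that every antichain $S$ with $|S|\geq3$ has
three loose members. Let $b$ be the first element deleted, so that
$L\setminus\{b\}$ is a dismantlable sublattice. We may assume that
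$b\in S$ and $|S|\geq4$. Then $b$ has a unique cover $d$, and
$b\vee u=d\vee u$ for all $u\in S\setminus\{b\}$.

If no other member of $S$ lies below $d$, replace $b$ by $d$. This gives
an antichain in $L\setminus\{b\}$ with the same pairwise joins, and we are
done. Otherwise let $u_0\in S\setminus\{b\}$ lie below $d$. Then $b$ is
loose, since $b\vee u_0=d$. For $u\in S\setminus\{b,u_0\}$ we have
$u\vee b\geq u\vee u_0$, so $u$ is loose in $S$ if it is loose in
$S\setminus\{b\}$. By induction there are at least two such $u$.
\end{IEEEproof}

Order dimension 2 cannot be replaced by 3 here. The Mat\'u\v{s} lattice is
a subposet of $\{0,1,2\}^3$, with $a=(2,0,0)$, $b=(1,1,1)$, $c=(0,2,0)$,
$d=(0,0,2)$, and the five coatoms given by coordinatewise maxima.

\begin{thm}\label{thm:eleven}
The Mat\'u\v{s} lattice is, up to isomorphism, the only non-Shannon
lattice with at most 11 elements.
\end{thm}
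\begin{IEEEproof}
It is non-Shannon by \cite{H15}: the values $0,2,3,4$ on its four levels
violate (\ref{eq:ZY}). Conversely, a non-Shannon lattice is not peelable.
So some element $x$ has a set $S$ of at least four covers in which two
members $c,d$ are not loose. Let $T_c$ be the set of minimal elements of
$\{c\vee s\mid s\in S,\ s\neq c\}$, and define $T_d$ likewise. These are
antichains with at least three elements, so they avoid $1$. A common
member lies above $c\vee d$, and by minimality equals $c\vee d$. The
disjoint sets $\{x\}$, $S$, $T_c\cup T_d$ and $\{1\}$ therefore contain at
least $1+4+5+1$ elements.

If there are only 11 elements, then $S=\{a,b,c,d\}$ and
\[
T_c=\{a\vee c,b\vee c,c\vee d\},\quad T_d=\{a\vee d,b\vee d,c\vee d\}.
\]
As these are three-element antichains, each of the five joins lies above
exactly two members of $S$. Hence the five joins are pairwise
incomparable, and we have the lattice in Figure \ref{fig:matus}.
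\end{IEEEproof}

\section{Semimodular and modular lattices}

A lattice is (upper) \emph{semimodular} if $a\vee b$ covers $a$ and $b$
whenever $a$ and $b$ are distinct covers of a common element. Such a
lattice is graded. A \emph{quadrangle} is a set of four covers of a common
element whose six pairwise joins are distinct.

\begin{thm}\label{thm:semi}
For a finite semimodular lattice $L$ the following are equivalent.
\begin{enumerate}
\item $L$ is a Shannon lattice.
\item Every polymatroid function on $L$ satisfies (\ref{eq:ZY}) for every
choice of four lattice elements.
\item $L$ has no quadrangle.
\item $L$ is peelable.
\item Every integer-valued polymatroid function on $L$ is linear over
every sufficiently large field.
\end{enumerate}
\end{thm}
\begin{IEEEproof}
The implications $4\Rightarrow5\Rightarrow1\Rightarrow2$ follow from
Theorem \ref{thm:peel}, Lemma \ref{lem:linear} and \cite{ZY98}. For a
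fixed $x\in L$, call the covers of $x$ points, and call the joins of two
distinct points lines. Lines have height two over $x$. So two points lie
below exactly one line, and the meet of two lines is $x$ or a point.

$2\Rightarrow3$. Let $a,b,c,d$ be a quadrangle of covers of $x$, and let
$Q$ consist of its five lines other than $a\vee b$. Let $M$ consist of
$x$, the points that lie below at least two members of $Q$, the members of
$Q$, and $1$. Give these four kinds of elements the $h$-values $0,2,3,4$.
The set $M$ is closed under meets, so it is a lattice, and $h$ is
submodular on it. Indeed, two members of $Q$ have total value $6$ and
their meet has value at most $2$, while any other incomparable pair has
total value at least $4$ and meet $x$.

As in \cite{H15}, extend $h$ to $L$ by $h(y)=h(\cl y)$, where $\cl y$ is
the least element of $M$ above or equal to $y$. The extension is a
polymatroid function, because $\cl(y\vee z)$ is the join of $\cl y$ and
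$\cl z$ in $M$, and $\cl(y\wedge z)\leq\cl y\wedge\cl z$. It equals $2$ on
$a,b,c,d$, it equals $3$ on $Q$, and it equals $4$ on $a\vee b$,
$a\vee c\vee d$ and $b\vee c\vee d$. Then (\ref{eq:ZY}) reads
$2\leq0+1+0+0$, which is false.

$3\Rightarrow4$. Let $S$ be a set of at least four covers of $x$, and let
$\ell$ be a line with as many points of $S$ as possible. Suppose that two
points $c,d\in S$ are off $\ell$. The line $c\vee d$ shares at most one
point with $\ell$. If it shares a point of $S$, it has three points of
$S$, and then so does $\ell$. In either case $\ell$ has two points
$a,b\in S$ off $c\vee d$. No three of $a,b,c,d$ are on a line, so they
form a quadrangle, which is excluded. Hence at most one point of $S$ is
off $\ell$. Each of the other points has at most two different joins with
members of $S$, so it is loose.
\end{IEEEproof}

Condition 3 can be tested in polynomial time. For modular lattices it
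takes the following form.

\begin{cor}\label{cor:modular}
A finite modular lattice is a Shannon lattice if and only if it has no
sublattice isomorphic to the Boolean lattice with four atoms, and no
interval isomorphic to the lattice of a non-degenerate projective plane.
In particular, every finite modular lattice of order dimension at most 3
is a Shannon lattice.
\end{cor}

The proof is in Appendix \ref{app:modular}. The Desarguesian planes, which
are non-Shannon by \cite{qpoly}, already show that excluding the
Mat\'u\v{s} lattice as a sub-semilattice is not enough. An order embedding
of it into a plane preserves heights, so it preserves neither $a\vee b=1$
nor $ac\wedge bd=0$.

In a distributive lattice any four covers of an element form a quadrangle,
and the largest number of covers equals the order dimension
\cite{Dilworth}. Theorem \ref{thm:semi} thus contains the distributive
theorem of \cite{H15}. We have not used the argument sketched there, which
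asserts that the normalized extreme functions in dimension 3 take only the
values $0,1/2,1$. That assertion fails for $\min\{3,i+j+k\}/3$ on
$\{0,1,2\}^3$. Any function in the smallest face containing this one
vanishes at $0$, is additive across coordinates for $i+j+k\leq3$, and is
constant for $i+j+k\geq3$, and these conditions determine it up to a
factor.

\section{General lattices}

A lattice has \emph{length} at most $k$ if its chains have at most $k+1$
elements.

\begin{thm}\label{thm:undec}
No algorithm decides whether a given finite lattice of length at most 4 is
a Shannon lattice.
\end{thm}

\begin{cor}
The Shannon lattices cannot be characterized by a finite, or even a
decidable, family of forbidden meet-subsemilattices, join-subsemilattices,
sublattices or subposets.
\end{cor}
\begin{IEEEproof}
Otherwise one could decide the Shannon property by inspecting all subsets
of the given lattice.
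\end{IEEEproof}

The proof of Theorem \ref{thm:undec} passes through ordinary polymatroids,
that is, polymatroid functions $f$ on a power set with $f(\emptyset)=0$.
For these we use the usual notation $f(A\mid B)$ and $I(A;B\mid C)$.

\begin{defn}
A \emph{system} consists of a non-empty finite set $V$, a list of
\emph{rank constraints} $A\subseteq V$, and a list of \emph{independence
constraints} $(v,A)$ with $v\in V$ and $A\subseteq V$. We require that
$1\leq|A|\leq3$ in every constraint, and that the rank constraints cover
$V$. An element that occurs as the first entry of an independence
constraint is a \emph{pivot}.

An \emph{almost entropic solution} is an almost entropic polymatroid $f$
on the subsets of $V$ such that $f(v)\geq1$ for all $v$, $f(A)\leq2$ for
every rank constraint, and $I(v;A)=0$ for every independence constraint.

A \emph{linear solution} is a family of $n$-dimensional subspaces
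$R_v\subseteq K^{6n}$, where $n\geq1$ and $K$ is the algebraic closure of
a finite field, with the following properties. Writing
$R_A=\sum_{v\in A}R_v$, we have $\dim R_A\leq2n$ for every rank
constraint, $R_v\cap R_A=0$ for every independence constraint, and
$R_v\cap R_{v'}=0$ for distinct pivots $v,v'$.
\end{defn}

To a system we attach a set $\Omega$ of \emph{points}, in which certain
subsets are called \emph{lines} and \emph{planes}. First we take pairwise
disjoint sequences of points, called \emph{probes}. Their points are
called \emph{terminals}, and each terminal is labeled by a subset of $V$.
\begin{itemize}
\item A rank constraint $A$ gives two probes, each of the form $(p_1,p_2)$
with labels $A,A$.
\item A pivot $v$ gives a probe $(p_1,p_2,p_3)$ with labels
$\{v\},\{v\},\{v\}$.
\item An independence constraint $(v,A)$ gives a probe $(p_1,p_2,p_3)$
with labels $\{v\},\{v\},A$.
\end{itemize}
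In each probe $\{p_1,p_2\}$ is a line, and $\{p_1,p_2,p_3\}$ is a plane if
$p_3$ is present.

For $v\in V$ let $T_v$ be the set of terminals whose label contains $v$.
The \emph{gadget} of $v$ has its own new points $w_1,w_2,w_3$ and
$q_{p,0},q_{p,1},q_{p,2}$ for $p\in T_v$. With $q_{p,3}=p$, its lines are
\begin{align*}
E&=\{q_{p,0}\mid p\in T_v\},\\
B_{p,i}&=\{w_i,q_{p,i-1},q_{p,i}\}\quad(p\in T_v,\ i=1,2,3).
\end{align*}

We call the probes and the gadget lines \emph{blocks}. Two distinct blocks
share at most one point. Hence the family consisting of $\emptyset$, the
singletons, the lines, the planes and $\Omega$ is closed under
intersection. Ordered by \emph{reverse} inclusion it is a lattice $L$ of
length at most 4. Its join is intersection, its largest element is
$\emptyset$, and the covers of its smallest element $\Omega$ are the
blocks.

\begin{prop}\label{prop:red}
Let $L$ be the lattice of a system.
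\begin{enumerate}
\item[(a)] If $L$ is a Shannon lattice, then the system has an almost
entropic solution.
\item[(b)] If the system has a linear solution, then $L$ is a Shannon
lattice.
\end{enumerate}
\end{prop}

The elements of $V$ do not occur in $L$. In part (a) the gadget of $v$
forces the terminals in $T_v$ to share one unit of information, and this
unit plays the role of $v$. The two parts are proved in Appendices
\ref{app:a} and \ref{app:b}, and Theorem \ref{thm:undec} is deduced in
Appendix \ref{app:undec}. We leave open whether the Shannon property is
decidable for lattices of length 3.

\appendices

\section{Proof of Theorem \ref{thm:peel}}\label{app:peel}

Let $K$ be the field, and let $g$ be the corank of an integer-valued
polymatroid function $h$. Put $W_x=K^{g(x)}$. We construct injective
linear maps $\iota_{xy}:W_y\to W_x$ for $x\leq y$, with $\iota_{xx}$ the
identity and $\iota_{xy}\iota_{yz}=\iota_{xz}$, such that for each $x$ the
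images of the spaces $W_y$, $y\geq x$, satisfy (\ref{eq:cap}) in $W_x$.
The images in $W_0\subseteq K^{h(1)}$ then show that $h$ is linear.

We work downwards from $W_1=0$. Fix $x<1$ and assume that $\iota_{yz}$ has
been constructed for all $z\geq y>x$. A \emph{section} over an up-set
$F\subseteq\{y\mid y>x\}$ is a family of linear forms $\lambda_y$ on
$W_y$, $y\in F$, with $\lambda_z=\lambda_y\iota_{yz}$ for $y\leq z$. Let
$\Lambda$ be the vector space of sections over $\{y\mid y>x\}$.

For distinct covers $y,z$ of $x$, let $P_{yz}$ be the quotient of
$W_y\oplus W_z$ that identifies the two copies of $W_{y\vee z}$. By
(\ref{eq:super}),
\[
\dim P_{yz}=g(y)+g(z)-g(y\vee z)\leq g(x).
\]
If $x$ has only one cover $y$, we use the single space $P_{yy}=W_y$
instead. The linear forms on $P_{yz}$ are exactly the sections over the
up-set generated by $y$ and $z$.

We claim that each such section extends to a member of $\Lambda$. This is
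trivial if $x$ has one cover. Otherwise, start with the set of all covers
of $x$, and remove loose members other than $y,z$ one at a time. This is
possible because $L$ is peelable. In reverse order we obtain an
enumeration $u_1=y,u_2=z,u_3,\dots$ of the covers in which $u_i$ is loose
in $\{u_1,\dots,u_i\}$ for $i\geq3$.

Suppose the section has been extended to the up-set $F$ generated by
$u_1,\dots,u_{i-1}$. The part of $F$ above $u_i$ is generated by the joins
$u_i\vee u_j$ with $j<i$, and hence by two elements $s,t$, possibly equal.
Inside $W_{u_i}$ the images of $W_s$ and $W_t$ meet exactly in the image
of $W_{s\vee t}$, where $\lambda_s$ and $\lambda_t$ agree. So these two
forms have a common extension to $W_{u_i}$. Its restrictions to the spaces
$W_v$, $v\geq u_i$, agree with the given section whenever $v\in F$. This
extends the section to the up-set generated by $u_1,\dots,u_i$, and the
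claim follows.

Now choose $\lambda^1,\dots,\lambda^{g(x)}\in\Lambda$ successively. At
each step let $N_{yz}\subseteq P_{yz}$ be the common kernel of the
sections already chosen. If $N_{yz}\neq0$, then by the claim the sections
that vanish on it form a proper subspace of $\Lambda$. There are at most
$\max\{1,\binom r2\}\leq|K|$ such subspaces, so they do not cover
$\Lambda$. We choose the next section outside all of them. After $g(x)$
steps every $N_{yz}$ is zero.

Define $\iota_{xy}=(\lambda^1_y,\dots,\lambda^{g(x)}_y)$ for $y>x$. These
maps are compatible with the earlier ones, and they induce an injection of
every $P_{yz}$ into $W_x$. Hence all $\iota_{xy}$ are injective, and
(\ref{eq:cap}) holds in $W_x$ for pairs of covers of $x$. By induction it
also holds for pairs above a common cover. Lemma \ref{lem:local} completes
the step. The last assertion of the theorem follows from Lemma
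\ref{lem:linear}.

\section{Proof of Corollary \ref{cor:modular}}\label{app:modular}

The join $y$ of a quadrangle of covers of $x$ has height 3 or 4 over $x$.
If the height is 4, the four covers are independent and generate a Boolean
sublattice. If it is 3, then by modularity any two lines of the interval
$[x,y]$ meet in a point. As this interval contains a quadrangle, it is a
non-degenerate projective plane.

Conversely, such a plane contains a quadrangle. Given a Boolean sublattice
with smallest element $x$ and atoms $y_1,\dots,y_4$, choose covers
$a_i\leq y_i$ of $x$. For distinct $i,j,k$ we have
$a_k\wedge(a_i\vee a_j)=x$, so these covers form a quadrangle. The first
statement now follows from Theorem \ref{thm:semi}.

The Boolean lattice with four atoms has order dimension 4. It remains to
show that a non-degenerate plane has order dimension at least 4. Suppose
its order is the intersection of three linear orders. Then a point off a
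line comes after all points of that line in one of the three orders. Let
$t_i$ be the last point in the $i$th order, and let
$\{i,j,k\}=\{1,2,3\}$. The points of a line through $t_i$ and $t_j$ must
precede all other points in the $k$th order. So there is only one such
line, and it misses $t_k$. Thus $t_1,t_2,t_3$ form a triangle.

Choose a third point $s_1$ on the line $t_2t_3$ and a third point $s_2$ on
the line $t_1t_3$. The point $s_2$ is off the line $t_1s_1$. It precedes
$t_1$ in the first order and $s_1$ in the second, so it follows $s_1$ in
the third. By symmetry $s_1$ follows $s_2$ in the third order, a
contradiction.

\section{Proof of Proposition \ref{prop:red}(a)}\label{app:a}

Write $A\preceq B$ if $f(A\mid B)=0$. In any polymatroid, $A\preceq B$ and
$A'\preceq B'$ imply $I(A;A'\mid C)\leq I(B;B'\mid C)$. In particular,
\begin{equation}
A\preceq B,\ A\preceq B'\ \Longrightarrow\
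f(A\mid C)\leq I(B;B'\mid C).\label{eq:double}
\end{equation}

We use the Ahlswede--K\"orner lemma \cite{MMRV} in the form given in
\cite[Def.~3.11 and Prop.~3.13]{BFP}. If $f$ is almost entropic and $X,J$
are subsets of its ground set, then $f$ has an almost entropic extension
by an element $z$ such that $z\preceq X$ and $f(X'\mid z)=f(X'\mid J)$ for
all $X'\subseteq X$. The following consequence uses the argument of
\cite[Prop.~3.16]{BFP}.

\begin{lem}\label{lem:extract}
Let $f$ be almost entropic, and let $J,W,A_1,\dots,A_k$ satisfy
$A_j\preceq W$ and $I(J;W\mid A_j)=0$ for all $j$. Then $f$ has an almost
entropic extension by an element $z$ with $f(z)=I(J;W)$ and $z\preceq A_j$
for all $j$.
\end{lem}
\begin{IEEEproof}
Take $X=W\cup A_1\cup\dots\cup A_k$. Then $I(z;X')=I(J;X')$ for all
$X'\subseteq X$. Hence $f(z)=I(z;X)=I(J;W)$ and
$f(z\mid A_j)=I(J;W)-I(J;A_j)=I(J;W\mid A_j)=0$.
\end{IEEEproof}

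Let $g_0$ take the values $0,1,2,3,6$ on $\emptyset$, the points, the
lines, the planes and $\Omega$. It satisfies (\ref{eq:super}). Indeed, an
incomparable pair either has lattice meet $\Omega$, or consists of two
points, or consists of the line and the third point of a plane, and each
case is immediate. So $h=6-g_0$ is a polymatroid function on $L$. As $L$
is a Shannon lattice, $f(F)=h(\bigvee F)$ is an almost entropic
polymatroid on the subsets of $L$. For $X,Y\in L$ we have $X\preceq Y$
whenever $X\supseteq Y$.

Consider the gadget of $v$. For $i=0,\dots,3$ we find $z_i$, in an almost
entropic extension, with
\[
f(z_i)\geq4-i,\qquad z_i\preceq q_{p,i}\quad(p\in T_v).
\]
Take $z_0=E$. For $i\geq1$ we have
\[
I(z_{i-1};w_i\mid B_{p,i})\leq I(q_{p,i-1};w_i\mid B_{p,i}),
\]
and the right side is $5+5-6-4=0$. Lemma \ref{lem:extract} gives $z_i$
with $z_i\preceq B_{p,i}\preceq q_{p,i}$ for all $p\in T_v$, and
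\[
f(z_i)=I(z_{i-1};w_i)\geq f(z_{i-1})+5-6.
\]
We do this for one gadget after another, and give the name $v$ to the
element $z_3$ from the gadget of $v$. Then $f(v)\geq1$, and $A\preceq p$
for every terminal $p$ with label $A$.

For the line $\ell$ and the plane $P$ of a probe we have
$I(p_1;p_2\mid\ell)=0$ and $I(\ell;p_3\mid P)=0$. If $\ell,\ell'$ are the
two probes of a rank constraint $A$, then (\ref{eq:double}) gives
$A\preceq\ell$ and $A\preceq\ell'$, and then
$f(A)\leq I(\ell;\ell')=2$. In the same way $v\preceq P_v$ for the plane
$P_v$ of a pivot $v$. Finally, let $\ell,p_3,P$ belong to the probe of an
independence constraint $(v,A)$. Then $v\preceq\ell$, and
\begin{align*}
I(v;A)&\leq I(v;p_3)=I(v;P)+I(v;p_3\mid P)\\
&\leq I(P_v;P)+I(\ell;p_3\mid P)=0.
\end{align*}
So the restriction of $f$ to $V$ is an almost entropic solution.

\section{Proof of Proposition \ref{prop:red}(b)}\label{app:b}

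Let $(R_v)$ be a linear solution. Let $U$ be the dual space of $K^{6n}$,
and let $H_v\subseteq U$ be the annihilator of $R_v$, which has dimension
$5n$. For a terminal $p$ with label $A$ put $U_p=\bigcap_{v\in A}H_v$. For
a non-terminal point $a$ of the gadget of $v$ put $U_a=H_v$. The
definition of a linear solution gives the following facts.
\begin{enumerate}
\item[(F1)] Every point $a$ has $\dim U_a\geq3n$.
\item[(F2)] Each block has at most one point with $\dim U_a<4n$.
\item[(F3)] Each plane has a point with $\dim U_a=5n$.
\item[(F4)] For two distinct planes, the six spaces $U_a$ span $U$.
\end{enumerate}
For (F4), use $R_v\cap R_A=0$ if one of the planes belongs to a constraint
$(v,A)$, and use $R_v\cap R_{v'}=0$ if both belong to pivots.

For $S\subseteq\Omega$ and $X\in L\setminus\{\Omega\}$ put
\[
r_S(X)=\min\{|X\cap S|,\,g_0(X)\},
\]
with $g_0$ as in Appendix \ref{app:a}. We first realize these functions,
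and then decompose an arbitrary corank in terms of them.

\begin{lem}\label{lem:subset}
For every $S\subseteq\Omega$ there are subspaces $W_X\subseteq U$,
$X\in L\setminus\{\Omega\}$, with $\dim W_X=nr_S(X)$ and
$W_X\cap W_Y=W_{X\cap Y}$.
\end{lem}
\begin{IEEEproof}
We shall choose linear maps $\varphi_a:K^n\to U_a$ for $a\in\Omega$, and
put $W_X=\sum_{a\in X\cap S}\im\varphi_a$. Maps $K^n\to U$ are called
\emph{independent} if they are injective and the sum of their images is
direct. A set of points is \emph{free} if its maps are independent.

\textbf{Parameters.} The maps $\varphi_p:K^n\to U_p$ of the terminals are
arbitrary. For the gadget of $v$ choose a \emph{frame}, that is, five
independent maps $\varepsilon,\varepsilon',\omega_1,\omega_2,\omega_3$
into $H_v$. Then $H_v=F_0\oplus\dots\oplus F_3$, where
$F_0=\im\varepsilon+\im\varepsilon'$ and $F_i=\im\omega_i$ for $i\geq1$.
For $p\in T_v$, call the index $0$ \emph{active} if $q_{p,0}\in S$, and
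call $i\geq1$ active if $B_{p,i}\subseteq S$. Choose maps
$\delta_{p,0},\dots,\delta_{p,3}:K^n\to H_v$ with sum $\varphi_p$ such
that
\begin{equation}
\im\delta_{p,i}\subseteq F_i\quad\text{if $i$ is active for $p$.}
\label{eq:active}
\end{equation}
Put $\varphi_{w_i}=\omega_i$ and
$\varphi_{q_{p,i}}=\delta_{p,0}+\dots+\delta_{p,i}$.

One may always take the $\delta_{p,i}$ to be the components of $\varphi_p$
in $F_0,\dots,F_3$. If all four indices are active, this is the only
choice. Otherwise we fix an inactive index, choose the other three maps
subject to (\ref{eq:active}), and solve for the remaining one. Using
coordinates relative to the frames, we see that the parameters form a
non-empty Zariski open subset of an affine space, which is irreducible.

By (\ref{eq:active}) we have $\dim W_B\leq nr_S(B)$ for every block $B$. A
\emph{basis} of $B$ is a subset of $B\cap S$ with $r_S(B)$ points. We
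shall arrange that
\begin{enumerate}
\item[(i)] every basis of a block is free;
\item[(ii)] any two distinct blocks $B,C$ have bases $I_B,I_C$, both
containing $B\cap C\cap S$, such that $I=I_B\cup I_C$ is free.
\end{enumerate}
Condition (i) gives the required dimensions, and the required
intersections inside each block. Condition (ii) gives
$\dim(W_B\cap W_C)=nr_S(B\cap C)$, so $W_B\cap W_C=W_{B\cap C}$. Lemma
\ref{lem:local}, with $W_\Omega=U$, then finishes the proof. Freeness is
an open condition, so by irreducibility it suffices to meet the finitely
many requirements one at a time.

\textbf{Models.} Fix the gadget of $v$ and a set $T\subseteq T_v$ with
$|T|\leq3$. A \emph{model} consists of a frame and maps $\delta_{p,i}$,
$p\in T$, that satisfy (\ref{eq:active}), with no condition on the sums
$\sigma_p=\sum_i\delta_{p,i}$. In a model the terminal $p$ receives the
map $\sigma_p$. The models form an irreducible variety. The $\sigma_p$ can
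take arbitrary values, so they are independent in a generic model. By (F1)
the maps $\varphi_p$, $p\in T$, are generically independent too. An
automorphism of $H_v$ then carries the $\sigma_p$ to the $\varphi_p$, and
we complete the gadget by taking components for $p\notin T$. Hence a set
that is free in some model is free for some choice of the parameters.

In the \emph{standard model} we take $\delta_{p,i}=\omega_i$ for $i\geq1$,
and the maps $\delta_{p,0}$, $p\in T$, are distinct members of
$\{\varepsilon,\varepsilon',\varepsilon+\varepsilon'\}$. Consider all
points that receive a map in this model, whether or not they are in $S$.
Any two points of a gadget line are free, and their span contains the
images at all its points. For $E$ we regard this span as $F_0$. Two lines
together span dimension $3n$ if they share a point, and $4n$ otherwise.
For $B_{p,i}$ and $B_{p,j}$ this holds because
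$\{q_{p,0},\dots,q_{p,3}\}$ is free. For $B_{p,i}$ and $B_{p',j}$ with
$p\neq p'$ it is seen modulo $F_1+F_2+F_3$. For $E$ and $B_{p,i}$ it is
seen modulo $F_0$.

\textbf{Lines in the same gadget.} The standard model gives (i) for gadget
lines. Let $B,C$ be distinct lines of one gadget, and choose bases that
contain $B\cap C\cap S$. A set $T$ of at most three terminals suffices to
define the maps on $I$ and on whichever of $B,C$ differ from $E$. The
standard model gives (ii), unless $B$ and $C$ share a point $c\notin S$.

In that case we may name the lines so that $C=B_{p,j}$ and
$c\in\{w_j,q_{p,j-1}\}$. The index $j$ is then inactive for $p$. The set
$I\setminus\{q_{p,j}\}$ consists of at most two points of $B$ and at most
one point of $C\setminus B$, so it is free in the standard model. It
contains no point $q_{p,k}$ with $k\geq j$. By changing $\delta_{p,j}$ we
can therefore give $q_{p,j}$ an arbitrary map into $H_v$ without changing
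the other maps on $I$. This makes $I$ free.

\textbf{The remaining cases.} For probes, (i) follows from (F1). Let $B,C$
be distinct blocks that are not lines of the same gadget. If they share a
point, it is a terminal. Choose for each of them a basis that contains all
its terminals in $S$.

Suppose $B$ is a gadget line. Let $T=\{p\}$ if $B=B_{p,i}$, and let
$T=\{p\mid q_{p,0}\in I_B\}$ if $B=E$. There is a model in which
$I_B\cup T$ is free:
\begin{itemize}
\item For $B=B_{p,i}$ the standard model with $\delta_{p,0}=\varepsilon$
works, unless $I_B=\{w_3,q_{p,2}\}$. In that case $p\notin S$, so the
index $3$ is inactive, and we change $\delta_{p,3}$ to $\varepsilon'$.
\item For $B=E$ and $T\subseteq\{p,p'\}$ take the components of
$\sigma_p=\varepsilon+\omega_1$ and $\sigma_{p'}=\varepsilon'+\omega_2$.
\end{itemize}
Applying automorphisms of $H_v$, we can thus prescribe the maps at the
non-terminal points of $I_B$ arbitrarily, provided that together with the
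$\varphi_p$, $p\in T$, they are independent. This proviso holds
generically. The same applies to $C$, and different gadgets are chosen
separately once the terminals are fixed. So the projection of the
parameter space to $\prod_{a\in I}\Hom(K^n,U_a)$ has dense image.

It remains to find independent maps in this product. By Rado's theorem
\cite{Rado}, one can choose linearly independent vectors, one from each
member of a finite family of subspaces, provided that any $k$ members span
dimension at least $k$. We apply this to $n$ copies of each $U_a$, so we
need
\[
\dim\sum_{a\in J}U_a\geq n|J|\qquad(J\subseteq I).
\]
This follows from (F1) if $|J|\leq3$, and from (F2) if $|J|=4$. If
$|J|=5$, then $J$ contains a plane and (F3) applies. If $|J|=6$, then $J$
consists of two planes and (F4) applies.
\end{IEEEproof}

Now let $h$ be an integer-valued polymatroid function on $L$, with corank
$g$. For $t=1,2,\dots$ put $S_t=\{a\in\Omega\mid g(\{a\})\geq t\}$. For a
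line $\ell$, the number $\sum_t r_{S_t}(\ell)$ is the sum of the two
largest values of $g$ on its points. Any two of these points have lattice
meet $\ell$, so by (\ref{eq:super})
\[
c(\ell)=g(\ell)-\sum_t r_{S_t}(\ell)\geq0.
\]
For a plane $P=\ell\cup\{p_3\}$ we likewise have
$c(P)=g(P)-g(\ell)-g(\{p_3\})\geq0$. For all $X\neq\Omega$ it follows that
\[
g(X)=\sum_t r_{S_t}(X)+\sum_{Y\subseteq X}c(Y),
\]
where $Y$ runs over lines and planes.

For a fixed $Y$, the family of spaces that equals $K^n$ when
$Y\subseteq X$, and $0$ otherwise, preserves intersections. Take the
direct sum of $c(Y)$ copies of this family for each $Y$, and of the
families given by Lemma \ref{lem:subset} for the non-empty $S_t$. We
obtain subspaces $W_X$, $X\neq\Omega$, of dimension $ng(X)$ with
$W_X\cap W_Y=W_{X\cap Y}$. By (\ref{eq:super}),
\[
\dim(W_X+W_Y)\leq ng(\Omega).
\]
A generic linear map to $W_\Omega=K^{ng(\Omega)}$ is therefore injective
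on all the sums $W_X+W_Y$. It preserves the dimensions and the pairwise
intersections of the $W_X$. Embedding $W_\Omega$ in $K^{nh(1)}$ shows that
$nh$ is linear over $K$. Finitely many subspaces are involved, so they are
all defined over a finite subfield. By Lemma \ref{lem:linear}, $L$ is a
Shannon lattice.

\section{Proof of Theorem \ref{thm:undec}}\label{app:undec}

We use the following theorem of Kharlampovich, Myasnikov and Sapir
\cite{KMS}: for every computable function $\tau$ there is a finitely
presented residually finite group whose word problem cannot be solved in
time $O(\tau(N))$ on words of length $N$.

The system below is a variant of the partial Dowling geometries of
\cite{KY}. The idea of recovering a group from an almost entropic
polymatroid through Desargues' theorem is due to Yashfe \cite{Yashfe}. We
prove the version that we need.

\textbf{The system.} Let a finite presentation of a group $G$ and a word
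$u$ be given. Let $G'$ be the free product of $G$ and an infinite cyclic
group with generator $t$. By adding letters for inverses and for prefixes
of words, we compute a finite presentation of $G'$ in which every relation
has the form $xy=z$, with $x,y,z$ in the generating set $\Sigma$. We
arrange that $\Sigma$ contains distinct letters $e$ and $s$ representing
$1$ and $tut^{-1}u^{-1}$, and that $xe=x$ and $ex=x$ are relations for all
$x\in\Sigma$.

Let $V$ consist of $b_1,\dots,b_4$, of $a_1,a_2$, and of
$x_{12},x_{23},x_{13}$ for $x\in\Sigma$. We say that $x_{ij}$ has
\emph{type} $\{i,j\}$ and that $a_i$ has type $\{i,4\}$. The rank
constraints are
\begin{itemize}
\item $\{b_i,b_j,y\}$ for each $y\in V$ of type $\{i,j\}$;
\item $\{x_{12},y_{23},z_{13}\}$ for each relation $xy=z$;
\item $\{a_1,a_2,e_{12}\}$.
\end{itemize}
The independence constraints are
\begin{itemize}
\item $(b_i,\{b_j\mid j\neq i\})$ for each $i$;
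\item $(b_i,\{y\})$ whenever the type of $y$ contains $i$;
\item $(e_{12},\{s_{12}\})$.
\end{itemize}
The pivots are $b_1,\dots,b_4$ and $e_{12}$.

\begin{lem}\label{lem:yes}
If $u\neq1$ in some finite quotient of $G$, then the system has a linear
solution.
\end{lem}
\begin{IEEEproof}
Let $n$ be the order of the quotient. Choose $K$ of characteristic prime
to $n$, and let $\rho$ be the regular representation of the quotient on
$K^n$. If $\rho(u)$ has order $m>1$, it is diagonalizable and has each
$m$th root of unity as an eigenvalue of multiplicity $n/m$. So it is
conjugate to $\zeta\rho(u)$, where $\zeta$ is a primitive $m$th root of
unity. Choosing $\rho(t)$ as a conjugating matrix gives a representation
of $G'$ in which $\rho(s)$ is the scalar $\zeta\neq1$.

Let $\kappa_1,\dots,\kappa_4$ be the inclusions of the first four summands
$K^n$ of $K^{6n}$. Assign to $b_i$, $a_i$ and $x_{ij}$ the images of
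$\kappa_i$, $\kappa_i-\kappa_4$ and $\kappa_i\rho(x)-\kappa_j$. The
constraint of a relation $xy=z$ holds because
\[
(\kappa_1\rho(x)-\kappa_2)\rho(y)+(\kappa_2\rho(y)-\kappa_3)
=\kappa_1\rho(z)-\kappa_3.
\]
The spaces of $e_{12}$ and $s_{12}$ meet in $0$ because $\zeta\neq1$. The
other conditions are immediate.
\end{IEEEproof}

\begin{lem}\label{lem:no}
If the system has an almost entropic solution, then $u\neq1$ in $G$.
\end{lem}
\begin{IEEEproof}
If the type of $y$ contains $i$, then $f(b_i)+f(y)=f(b_i,y)\leq2$. So all
elements of $V$ have rank 1, and $f(b_1,\dots,b_4)=4$. Apply Lemma
\ref{lem:extract} countably many times, in an order that eventually treats
every instance that arises. We obtain a countable ground set, with $f$
defined on its finite subsets, in which every instance of that lemma has a
solution $z$. We identify elements $y,y'$ with $y\preceq y'\preceq y$.

An \emph{arrow} of type $\{i,j\}$ is an element $y$ with $f(y)=1$ and
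\[
f(b_i,y)=f(b_j,y)=f(b_i,b_j,y)=2.
\]
Thus $y$ together with one of $b_i,b_j$ determines the other. If the types
of $k$ arrows form a tree, then these arrows together with any one $b_i$
of the tree have rank $k+1$. So the arrows have rank $k$ and are jointly
independent of $b_i$.

Let $i,j,k$ be distinct. Arrows $x,y$ of types $\{i,j\},\{i,k\}$ are
\emph{composable} if there is an arrow $z$ of type $\{j,k\}$ with
$f(x,y,z)=2$. Such a $z$ is unique, since for two candidates
(\ref{eq:double}) gives $f(z,z')\leq I(x,y;b_j,b_k)=1$. We write
$z=x\circ y=y\circ x$. Then also $y=x\circ z$.

We need the following form of Desargues' theorem. \emph{Let
$\{i,j,k,l\}=\{1,2,3,4\}$, and let $x,y,m$ be arrows of types
$\{i,j\},\{i,k\},\{i,l\}$. If both $x$ and $y$ are composable with $m$,
then they are composable with each other, and}
\begin{equation}
x\circ y=(x\circ m)\circ(y\circ m).\label{eq:desargues}
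\end{equation}
To prove this, put $\alpha=\{x,y\}$, $\beta=\{b_j,b_k\}$ and
$\gamma=\{x\circ m,y\circ m\}$. Each of these sets has rank 2. The sets
$\alpha\cup\beta$, $\beta\cup\gamma$ and $\alpha\cup\gamma$ determine, and
are determined by, $\{b_i,b_j,b_k\}$, $\{b_j,b_k,b_l\}$ and $\{x,y,m\}$
respectively. So they have rank 3, and the union of all three has rank 4.
Hence any two of $\alpha,\beta,\gamma$ are conditionally independent given
the third. Lemma \ref{lem:extract}, with $J=\gamma$ and
$W=\alpha\cup\beta$, gives an element $z$ of rank $2+3-4=1$ with
$z\preceq\alpha$ and $z\preceq\beta$. By (\ref{eq:double}) also
$z\preceq\gamma$. Since $\alpha$ is independent of $b_j$ and of $b_k$, the
element $z$ is an arrow of type $\{j,k\}$. It equals both sides of
(\ref{eq:desargues}).

Fix $i\in\{1,2,3\}$, and let $\Sigma_i$ consist of those arrows
$x_{12},x_{23},x_{13}$, $x\in\Sigma$, whose type contains $i$. By the
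relations $xe=x$ and $ex=x$, the triples $\{x_{12},e_{23},x_{13}\}$ and
$\{e_{12},x_{23},x_{13}\}$ have rank 2. So composability defines a
connected graph on $\Sigma_i$. Let $\mathcal{A}_i$ be the set of arrows of
type $\{i,4\}$ that are composable with some member of $\Sigma_i$. By
connectedness and the statement just proved, they are composable with all
members of $\Sigma_i$. Therefore $a\mapsto a\circ x_{ij}$ defines a
bijection
\[
[x_{ij}]:\mathcal{A}_j\to\mathcal{A}_i\qquad(1\leq i<j\leq3).
\]

Let $xy=z$ be a relation and let $a\in\mathcal{A}_3$. Equation
(\ref{eq:desargues}) with $m=y_{23}$ gives
$a\circ z_{13}=(a\circ y_{23})\circ x_{12}$. Thus
$[z_{13}]=[x_{12}][y_{23}]$. Identify the three sets $\mathcal{A}_i$
through $[e_{12}]$ and $[e_{23}]$. The relations $xe=x$ and $ex=x$ then
give $[x_{12}]=[x_{13}]=[x_{23}]$, so $x\mapsto[x_{12}]$ defines an action
of $G'$.

If $u=1$ in $G$, then $s=1$ in $G'$ and $[s_{12}]=[e_{12}]$. As
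$a_2\in\mathcal{A}_2$, we get $a_2\circ s_{12}=a_2\circ e_{12}=a_1$. Hence
$s_{12}=a_1\circ a_2=e_{12}$, which contradicts $I(e_{12};s_{12})=0$.
\end{IEEEproof}

Let $L$ be the lattice of the system. It is computable from the
presentation and $u$, and it has length at most 4. If $G$ is residually
finite, then Proposition \ref{prop:red} and Lemmas \ref{lem:yes} and
\ref{lem:no} show that $L$ is a Shannon lattice if and only if $u\neq1$ in
$G$.

Suppose the Shannon property were decidable for length at most 4. The
algorithm that constructs $L$ and tests it would halt on every pair
consisting of a finite presentation and a word. Its largest running time
on inputs of size at most $2N$ would be a computable function $\tau(N)$.
Every finitely presented residually finite group would then have a word
problem solvable in time $O(\tau(N)+N)$. This contradicts \cite{KMS}, and
Theorem \ref{thm:undec} is proved.

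\begin{thebibliography}{99}

\bibitem{ZY98} Z.~Zhang and R.~W. Yeung, ``On characterization of entropy
function via information inequalities,'' \emph{IEEE Trans. Inform.
Theory}, vol.~44, no.~4, pp. 1440--1452, 1998.

\bibitem{H15} P.~Harremo\"es, ``Lattices with non-Shannon inequalities,''
arXiv:1502.04336, 2015.

\bibitem{H18} P.~Harremo\"es, ``Entropy inequalities for lattices,''
\emph{Entropy}, vol.~20, no.~10, art. 784, 2018.

\bibitem{SSV97} B.~Shapiro, M.~Shapiro, and A.~Vainshtein, ``On
combinatorics and topology of pairwise intersections of Schubert cells in
$SL_n/B$,'' in \emph{The Arnold--Gelfand Mathematical Seminars}.
Birkh\"auser, 1997, pp. 397--437.

\bibitem{EL00} K.~Eriksson and S.~Linusson, ``A decomposition of
$\mathrm{Fl}(n)^d$ indexed by permutation arrays,'' \emph{Adv. in Appl.
Math.}, vol.~25, pp. 212--227, 2000.

\bibitem{BV} S.~Billey and R.~Vakil, ``Intersections of Schubert varieties
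and other permutation array schemes,'' arXiv:math/0502468, 2005.

\bibitem{JN87} B.~J\'onsson and J.~B. Nation, ``Representation of
2-distributive modular lattices of finite length,'' \emph{Acta Sci. Math.
(Szeged)}, vol.~51, pp. 123--128, 1987.

\bibitem{qpoly} ``Entropic $q$-polymatroids and representability by
rank-metric codes,'' arXiv:2612.29205, 2026.

\bibitem{MRF} ``Shannon-tightness of Markov random fields,''
arXiv:2612.28073, 2026.

\bibitem{Li23} C.~T. Li, ``Undecidability of network coding, conditional
information inequalities, and conditional independence implication,''
\emph{IEEE Trans. Inform. Theory}, vol.~69, no.~6, pp. 3493--3510, 2023.

\bibitem{bag} ``Undecidability of bag query containment and unconditional
linear information inequalities,'' arXiv:2612.24918, 2026.

\bibitem{KY} L.~K\"uhne and G.~Yashfe, ``On entropic and almost
multilinear representability of matroids,'' arXiv:2206.03465, 2022.

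\bibitem{Yashfe} G.~Yashfe, ``On the recognition problem for limits of
entropy functions,'' arXiv:2509.06302, 2025.

\bibitem{ZY97} Z.~Zhang and R.~W. Yeung, ``A non-Shannon-type conditional
inequality of information quantities,'' \emph{IEEE Trans. Inform. Theory},
vol.~43, no.~6, pp. 1982--1986, 1997.

\bibitem{BFR72} K.~A. Baker, P.~C. Fishburn, and F.~S. Roberts, ``Partial
orders of dimension 2,'' \emph{Networks}, vol.~2, pp. 11--28, 1972.

\bibitem{Dilworth} R.~P. Dilworth, ``A decomposition theorem for partially
ordered sets,'' \emph{Ann. of Math.}, vol.~51, pp. 161--166, 1950.

\bibitem{MMRV} K.~Makarychev, Y.~Makarychev, A.~Romashchenko, and
N.~Vereshchagin, ``A new class of non-Shannon-type inequalities for
entropies,'' \emph{Commun. Inf. Syst.}, vol.~2, no.~2, pp. 147--166, 2002.

\bibitem{BFP} M.~Bamiloshin, O.~Farr\`as, and C.~Padr\'o, ``A note on
extension properties and representations of matroids,'' arXiv:2306.15085,
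version of February 2025.

\bibitem{Rado} R.~Rado, ``A theorem on independence relations,''
\emph{Quart. J. Math. Oxford}, vol.~13, pp. 83--89, 1942.

\bibitem{KMS} O.~Kharlampovich, A.~Myasnikov, and M.~Sapir,
``Algorithmically complex residually finite groups,'' \emph{Bull. Math.
Sci.}, vol.~7, pp. 309--352, 2017.

\end{thebibliography}
\end{document}
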